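# The Communication Cost of Removing Barriers from Deterministic, Data-Parallel Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The CALM principle says that monotonic queries can be evaluated without coordination, but not at what cost. We determine how much extra communication is needed, in the worst case, when the barriers of a deterministic algorithm are removed. The nodes are fixed and known, local computation is free, and channels are reliable and FIFO. Facts from a finite universe are inserted at arbitrary times, and no node learns that its input is complete.

Suppose that a deterministic synchronous algorithm brings the answer of a query to a sink node with $C$ bits, addresses and round numbers included. Suppose also that the answer changes at most $k$ times along any sequence of insertions. We show that an eventually consistent algorithm without barriers needs only $O((k+1)C^2)$ bits over its whole run. Using a recent lower bound for Clique versus Independent Set, we show that this is optimal up to a constant factor.

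For monotonic queries we give an algorithm that never retracts an output and never waits for a slow worker. It satisfies the same bound, with $k$ replaced by the actual output size and $C$ increased by the length of one output fact per worker. A Datalog query shows that this is optimal up to a factor $\log C$. Finally, for every $\varepsilon>0$ we exhibit a union of conjunctive queries with built-in predicates whose load on $p$ workers is $O(N/p)$ with barriers and $\Omega(N/p^{\varepsilon})$ for every deterministic algorithm without them, where $N$ is the number of possible input facts.

## 1 Introduction

Data-parallel systems usually follow the Bulk Synchronous Parallel model (Valiant 1990), in which rounds are separated by barriers. A barrier tells each node that its input is complete. The price is that every node waits for the slowest one.

Interlandi and Tanca (2018) asked when barriers are really required, and when an asynchronous execution can replace them as an optimization. They approached the question through the CALM principle (Hellerstein 2010; Ameloot et al. 2013), by which the coordination-free queries are the monotonic ones. They also observed that the usual proof of CALM is of little use in a data-parallel system, because it broadcasts the whole database.

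Whether the removal of barriers is an optimization depends on its cost. With a barrier, a worker can summarize its data once. Without one, the summary may be outdated by the next fact. The worker cannot hold a fact back in the hope of more, since any fact may be the last. Running the synchronous algorithm again after each insertion is correct, but multiplies its cost by the size of the input.

We show that this dependence on the input size can always be avoided for deterministic algorithms. What matters is the *alternation* of the query: the largest number of times its answer can change while facts are inserted. A monotonic Boolean query has alternation at most one.

**Contributions:** All results are in the model of Section 3, which has $p$ known workers, a sink, a finite universe of facts, free local computation and reliable FIFO channels.

1. Every deterministic synchronous algorithm of cost $C$ that delivers its answer to the sink can be replaced by a barrier-free algorithm of cost $O((k+1)C^2)$, where $k$ is the alternation (Theorem 1). Synchronous cost and alternation thus determine the cost of eventual consistency at the sink up to a polynomial, for every query (Corollary 1).
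2. For a monotonic query, a deterministic synchronous algorithm of cost $C$ yields a coordination-free algorithm of cost $O((m+1)(C+pb)^2)$. Here $m$ is the size of the actual output and $b$ is the length of an output fact. A slow worker delays only the outputs that need its data (Theorem 2).
3. Already for two workers, the first bound is optimal up to a constant factor and the second up to a factor $\log C$ (Theorem 3). The first of these statements uses a result of Pabbaraju (2026).
4. Some monotonic queries have linear speed-up with barriers and almost none under any deterministic algorithm without them (Theorem 4).
5. The simulation does not extend to randomized synchronous algorithms. There the gap can be exponential, even for a monotonic Boolean query (Proposition 2).

**Applications:** The upper bounds assume nothing about the query language or the number of rounds. They therefore cover recursion and aggregation, the case that Interlandi and Tanca name as their next step. For example, every monotonic condition that can be tested deterministically with polylogarithmic communication can be detected without coordination with polylogarithmic communication. The bounds concern communication only. All traffic passes through the sink, and local computation may be exponential.

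**Organization:** Sections 2 and 3 give the notation and the two models. Section 4 develops the mechanism behind both upper bounds, and Section 5 proves them. Section 6 contains the lower bounds. Section 7 discusses earlier work and Section 8 concludes.

## 2 Preliminaries

### 2.1 Distributed Instances and Queries

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. The nodes are the *workers* $1,\dots,p$ and a *sink* $0$, which holds no input. Worker $i$ may hold facts from a finite set $F_i$. These sets may coincide, as under arbitrary distribution, or be disjoint, as under hash partitioning.

An *instance* is a tuple $x=(x_1,\dots,x_p)$ with $x_i\subseteq F_i$. We write $x\le y$ if $x_i\subseteq y_i$ for all $i$. For a set $W$ of workers, $x^W$ is obtained from $x$ by emptying the components outside $W$.

A *query* $Q$ maps every instance to a subset of a finite set $U$ of output facts. We put $b=\lceil\log|U|\rceil$. The query is *Boolean* if $|U|=1$, and *monotonic* if $x\le y$ implies $Q(x)\subseteq Q(y)$.

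**Definition 1.** The *alternation* $\mathrm{alt}(Q)$ is the largest $k$ for which there are instances $x^0\le x^1\le\dots\le x^k$ with $Q(x^{j-1})\ne Q(x^j)$ for all $j\in[k]$.

### 2.2 Two-Party Communication

The lower bounds use two known results.

**Fact 1** (Kalyanasundaram and Schnitger 1992; Razborov 1992; combined with the minimax theorem). For every $d$ there is a distribution $\mu$ on pairs of subsets of $[d]$ such that every public-coin protocol deciding disjointness with error at most $1/3$ under $\mu$ exchanges $\Omega(d)$ bits in the worst case.

In *Clique versus Independent Set*, Alice holds a clique and Bob an independent set of a fixed graph. They must decide whether the two sets meet.

**Fact 2** (Pabbaraju 2026, Corollary 1.1). For infinitely many $n$ there is an $n$-vertex graph on which this problem has co-nondeterministic, and hence deterministic, communication complexity $\Omega(\log^2 n)$.

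Fact 2 is from a preprint and is used only in Theorem 3(a). The earlier bound of Göös et al. (2018) gives that theorem up to a factor polylogarithmic in $C$.

## 3 Computation with and without Barriers

Let $\ell=\lceil\log(p+1)\rceil$. Messages are point-to-point, and a message *costs* its length plus $\ell$. The *load* of a node is the total cost of the messages it receives. Algorithms may depend on $p$, on the sets $F_i$ and on $Q$. They are deterministic unless stated otherwise.

The output of the network is the union of the outputs of its nodes. An algorithm is *collecting* if only the sink produces output.

### 3.1 Synchronous Algorithms

In a *synchronous algorithm*, worker $i$ starts with all of $x_i$. The nodes exchange messages for a fixed number of rounds and then output $Q(x)$.

The *view* of a node is the list of messages that it sent or received, each with its round, sender and receiver. We write views in a fixed prefix-free code. The code begins with the $\ell$-bit name of the node, and spends $O(c+\log r)$ bits on a message of cost $c$ in round $r$. The length of a view $v$ is $|v|$. The *transcript* of an instance is the tuple $\tau=(\tau_0,\dots,\tau_p)$ of views.

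**Definition 2.** The *cost* of a synchronous algorithm is $C=\max\sum_{i=0}^p|\tau_i|$, where the maximum is over all instances.

In particular $C\ge(p+1)\ell$. Barriers are free, and so is anything that a node infers from silence. Round numbers are charged because otherwise the timing of one message could encode a whole database.

For a view $v$ of worker $i$, let $S_i(v)$ be the set of $y\subseteq F_i$ such that the worker, holding $y$ and receiving the messages listed as received in $v$, sends exactly those listed as sent. The following property is standard.

**Lemma 1.** Let $\tau$ be the transcript of some instance. An instance $x$ has transcript $\tau$ if and only if $x_i\in S_i(\tau_i)$ for every worker $i$.

*Proof.* Necessity is immediate. For sufficiency, suppose that the execution on $x$ agrees with $\tau$ before round $r$. In round $r$ each worker sends what $\tau$ prescribes, because $x_i\in S_i(\tau_i)$. So does the sink, because it has no input. The claim follows by induction. □

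### 3.2 Barrier-free Algorithms

Without barriers, the input of a computation arrives piecemeal, for example from an upstream operator. In the terminology of Interlandi and Tanca, it is never *sealed*.

A *run* begins with empty local instances and one start step of each node. Each later step is of one of two kinds:

- an *insertion* adds some facts of $F_i$ to the instance of a worker $i$;
- a *delivery* hands the oldest message of some channel to its receiver.

In a step, the node concerned updates its state and its output, and sends finitely many messages. There are no clocks and no end-of-input signals. A configuration is *quiescent* if no message is in transit.

**Definition 3.** Such an algorithm is a *barrier-free algorithm* for $Q$ if

1. from every reachable configuration, every sequence of deliveries is finite; and
2. in every reachable quiescent configuration the output is $Q(x)$, where $x$ is the current instance.

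It is *coordination-free* if, in addition, no node ever removes a fact from its output. The *cost* of a run is the total cost of its messages. The cost of the algorithm is the supremum over all runs.

A *randomized* algorithm shares random coins among its nodes. In the synchronous case it must be correct with probability at least $9/10$ on each instance. In the barrier-free case, condition 1 must always hold. Moreover, for every fixed sequence of insertions and every fixed rule for scheduling deliveries, the final quiescent output must be correct with probability at least $9/10$. Its cost is the largest expected cost.

### 3.3 The CALM Principle

CALM takes a simple form in this model, as it does in Hellerstein (2026a).

**Proposition 1.** A query has a coordination-free algorithm if and only if it is monotonic.

*Proof.* If $Q$ is monotonic, the workers forward every fact and the sink evaluates $Q$ on what it has received. Conversely, let $x\le y$. Insert $x$ and reach quiescence, then insert the rest of $y$ and reach quiescence again. Nothing was retracted, so $Q(x)\subseteq Q(y)$. □

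This construction ships the whole input. Simply pipelining a synchronous plan need not do much better.

**Example 1.** Each of two workers may hold $n$ facts, and $Q$ is true if $|x_1|+|x_2|>n$. Synchronously, each worker sends its count to the sink, at cost $O(\log n)$.

Now drop the barrier but keep the one-way flow of data. Worker 1 must send a message at every insertion. If it stayed silent while passing from $c$ to $c+1$ facts, the output would be wrong when worker 2 holds $n-c$ facts. The cost becomes $\Omega(n)$.

For counting, feedback from the sink is known to restore polylogarithmic cost (Cormode et al. 2011). We next construct suitable feedback for an arbitrary query.

## 4 Weighted Reports

A worker will send a statement about its data only when that statement refutes hypotheses of large total weight. When the sink is unsure of the answer, it raises some weights, which makes the relevant statements worth sending. The update rule is that of the Winnow algorithm (Littlestone 1988).

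**Definition 4.** A *report scheme* with parameter $\Lambda$ specifies, for each worker $i$:

- a finite set of *reports* $a$, with prefix-free names of length $\ell\le|a|\le\Lambda$, each of which is true or false of any local instance;
- a finite set of *hypotheses* $e$, with prefix-free names of length $|e|$;
- for each word $\sigma$ of reports and each report $a$, a set $K_\sigma(a)$ of hypotheses.

A *ledger* for worker $i$ consists of a word $\sigma$ of reports and a weight $w(e)$ for each hypothesis. Initially $\sigma$ is empty and $w(e)=\Lambda2^{-|e|}$. By Kraft's inequality, the initial total weight is at most $\Lambda$.

A report $a$ is *heavy* in a ledger if

$$\sum_{e\in K_\sigma(a)}w(e)\ \ge\ |a|,$$

and *light* otherwise. To *record* $a$ is to halve the weights in $K_\sigma(a)$ and then append $a$ to $\sigma$.

Worker $i$ and the sink each keep a copy of the ledger for $i$. They follow three rules.

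**R1.** At the end of each of its steps, the worker repeats the following as long as possible. It picks a report that is true of its instance and heavy in its own copy, sends it to the sink, and records it.

**R2.** On receiving a report, the sink records it and returns a one-bit receipt.

**R3.** The sink may issue a *probe*. A probe consists of one or two tuples $(a_1,\dots,a_p)$, where $a_i$ is a report of worker $i$ that is light in the sink's copy, and $\sum_i|a_i|\le\Lambda$. For each $i$, the sink doubles the weights in the union of the one or two sets $K_\sigma(a_i)$, and sends these reports to worker $i$. On receiving them, the worker doubles the same weights in its own copy.

The worker can identify those weights. The sink's word $\sigma$ is a prefix of the worker's. Since channels are FIFO, its length at the time of the probe is the number of receipts delivered before the probe. Receipts have no other purpose, and no node waits for one.

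**Lemma 2.** The following hold in any run that obeys R1–R3.

(a) Between steps, if no message is in transit between worker $i$ and the sink, then every report true of $x_i$ is light in the sink's copy.

(b) At any moment, a hypothesis $e$ that has been halved $h$ times in the sink's copy has been doubled there at most $|e|+h+1$ times.

(c) At any moment, if $T$ probes have been issued, the messages sent so far cost $O((T+p)\Lambda)$.

*Proof.* (a) The two copies have the same word. They have undergone the same multiplications, possibly in a different order, so they are equal. By R1, no true report was heavy at the end of the worker's last step.

(b) A weight is doubled only when it belongs to $K_\sigma(a)$ for a light report $a$. It is then less than $|a|\le\Lambda$. Hence no weight in the sink's copy ever exceeds $2\Lambda$. After $g$ doublings and $h$ halvings, the weight of $e$ is $\Lambda2^{g-h-|e|}$. Therefore $g\le|e|+h+1$.

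(c) Fix a worker $i$. Let $\rho_i$ be the total length of the reports it has sent, and $\pi_i$ the total length of the reports sent to it in probes. Probed reports are light, so probes have added at most $\pi_i$ to the total weight of the sink's copy.

For the analysis, let the sink also record the reports still in transit, without issuing further probes. Consider the moment at which it records a report $a$, and compare its copy with the worker's copy at the moment $a$ was sent. The two have the same word and the same halvings. Every doubling applied by the worker has also been applied by the sink. Hence $a$ is heavy in the sink's copy too, and recording it removes weight at least $|a|/2$.

Weights stay positive, so $\rho_i\le2(\Lambda+\pi_i)$. Also $\sum_i\pi_i\le2T\Lambda$. Addresses and receipts contribute only a constant factor, because $|a|\ge\ell$. □

Part (c) also shows that the loop in R1 terminates. It remains to design schemes in which few probes suffice.

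## 5 Removing the Barriers

### 5.1 Arbitrary Queries

Here a hypothesis describes a sequence of views that the growing instance of a worker might pass through.

**Theorem 1.** Let $Q$ have a deterministic, collecting synchronous algorithm of cost $C$, and let $k=\mathrm{alt}(Q)$. Then $Q$ has a deterministic, collecting barrier-free algorithm of cost $O((k+1)C^2)$.

*Proof.* *The scheme.* Put $\Lambda=C$. The reports of worker $i$ are its views that occur in some transcript. A view $v$ is true of $y$ if $y\in S_i(v)$.

Call a word $v^1\cdots v^j$ of reports *feasible* if there are $y^1\subseteq\dots\subseteq y^j$ with $y^r\in S_i(v^r)$ for all $r$. Every subsequence of a feasible word is feasible. The word of a ledger is always feasible, since each report was true when it was sent and instances only grow.

The hypotheses are the words $u$ of at most $k+1$ reports. We name $u$ by writing 1 before each letter and 0 at the end, so $|u|=1+\sum(|v|+1)$, summed over its letters $v$. For a feasible $\sigma$, let $\mathrm{tail}_\sigma(u)$ be the longest suffix $u'$ of $u$, possibly empty, for which $\sigma u'$ is feasible. Define

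$$K_\sigma(v)=\{u:\ \sigma\,v\,\mathrm{tail}_\sigma(u)\text{ is not feasible}\}.$$

Since feasibility passes to subsequences, recording a report never lengthens a tail. It strictly shortens the tail of every hypothesis that it halves. Hence *each hypothesis is halved at most $k+1$ times.*

*The sink.* Every transcript determines an answer, because the synchronous algorithm is collecting. Call a transcript $\tau$ *light* if $\tau_1,\dots,\tau_p$ are all light in the sink's copies.

At the end of each of its steps, while there are two light transcripts with different answers, the sink issues the probe formed by their worker views. When the loop ends, all light transcripts have the same answer. If there is a light transcript, the sink makes this answer its output.

*Correctness.* At quiescence, the transcript of the current instance $x$ is light by Lemma 2(a). The sink's copies have not changed since its last step. Its output is therefore $Q(x)$.

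*The number of probes.* Consider any moment of a run, possibly inside the sink's loop, and let the probes so far be numbered $1,\dots,T$. Let $\sigma_i^t$ be the sink's word for worker $i$ at probe $t$. For a sequence $P$ of transcripts, let $P[i]$ be the word formed by their $i$-th views.

We construct sequences $P_T,P_{T-1},\dots,P_0$, going backwards in time. In each of them, consecutive transcripts will have different answers. For $t\ge1$ we also maintain:

$$\sigma_i^t\,P_t[i]\text{ is feasible for every worker }i.\tag{1}$$

Let $P_T$ be empty. Given $P_t$, look at the two transcripts of probe $t$. At least one of them, say $\tau$, has an answer different from that of the first transcript of $P_t$. If $P_t$ is empty, take either one.

- If $\sigma_i^t\,\tau_i\,P_t[i]$ is feasible for every $i$, put $P_{t-1}=\tau P_t$ and call $t$ an *extension*.
- Otherwise put $P_{t-1}=P_t$.

In both cases $\sigma_i^tP_{t-1}[i]$ is feasible for every $i$. For $t>1$ this gives (1) at $t-1$, because $\sigma_i^{t-1}$ is a prefix of $\sigma_i^t$.

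Let $j$ be the length of $P_0$, which is the number of extensions, and let $u_i=P_0[i]$. Each $u_i$ is feasible. Choose a witnessing chain $y_i^1\subseteq\dots\subseteq y_i^j$ for each worker. By Lemma 1, the instances $y^1\le\dots\le y^j$ have the transcripts listed in $P_0$. Their consecutive answers differ, so $j\le k+1$. Thus each $u_i$ is a hypothesis, and

$$\sum_i|u_i|\le p+(k+1)(C+p).$$

Now suppose that $t$ is not an extension. Then $\sigma_i^t\,\tau_i\,P_t[i]$ is infeasible for some $i$. The word $P_t[i]$ is a suffix of $u_i$, and by (1) it is a suffix of $\mathrm{tail}_{\sigma_i^t}(u_i)$. Hence $\sigma_i^t\,\tau_i\,\mathrm{tail}_{\sigma_i^t}(u_i)$ is infeasible as well. This means that probe $t$ doubled the weight of $u_i$.

Every probe is therefore an extension or doubles one of $u_1,\dots,u_p$. By Lemma 2(b),

$$T\le(k+1)+\sum_i\bigl(|u_i|+k+2\bigr)=O((k+1)C).$$

So the sink's loop terminates. By Lemma 2(c), every run costs $O((k+1)C^2)$. In particular, every sequence of deliveries is finite. □

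Let $\mathrm{Sync}(Q)$ and $\mathrm{Async}(Q)$ be the least costs of deterministic, collecting algorithms for $Q$ with and without barriers.

**Corollary 1.** For every query $Q$, writing $A=\mathrm{Async}(Q)$,

$$\mathrm{alt}(Q)\le A,\qquad \mathrm{Sync}(Q)=O\bigl(p\ell+A\log(A+2)\bigr),\qquad A=O\bigl((\mathrm{alt}(Q)+1)\,\mathrm{Sync}(Q)^2\bigr).$$

Hence $\mathrm{Async}(Q)+p$ and $\mathrm{Sync}(Q)+\mathrm{alt}(Q)$ are polynomially related.

*Proof.* Follow a chain with $\mathrm{alt}(Q)$ changes, reaching quiescence at each instance. Every change requires a delivery to the sink, which gives the first inequality.

For the second, insert the whole instance at once, and in each round deliver the messages in transit in a fixed order. Each round before quiescence carries a message. This is a synchronous algorithm with at most $A$ rounds, whose messages cost at most $A$ in total.

The third inequality is Theorem 1. □

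### 5.2 Monotonic Queries

The sink of Theorem 1 may show a wrong answer while messages are in transit. For monotonic queries we want outputs that are never retracted. We also allow the synchronous algorithm to leave its output distributed, free of charge.

Fix a monotonic query $Q$ and a synchronous algorithm of cost $C$ for it. Let $\mathrm{out}_i(y,v)$ be the output of worker $i$ with instance $y$ and view $v$. We define a scheme with $\Lambda=C+p+b$, in which reports bound a local instance from below and hypotheses bound it from above. Below, $v$ ranges over the views of worker $i$ that occur in some transcript.

A *report* is a pair $a=(v,o)$ with $o\in U\cup\{\bot\}$. It is true of the members of

$$\mathrm{Up}(a)=\{z\subseteq F_i:\ z\supseteq y\text{ for some }y\in S_i(v)\text{ with }o\in\mathrm{out}_i(y,v)\cup\{\bot\}\}.$$

Its name has $|v|+1$ bits if $o=\bot$, and $|v|+1+b$ bits otherwise.

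A *hypothesis* is a pair $e=(v,G)$ with $G\subseteq U$, for which the set

$$\mathrm{Down}(e)=\{z:\ z\subseteq y\text{ for some }y\in S_i(v)\text{ with }\mathrm{out}_i(y,v)\subseteq G\}$$

is nonempty. We name $G$ by listing either its members or its non-members, so that

$$|e|=|v|+2+(b+1)\min(|G|,|U\setminus G|).\tag{2}$$

Independently of $\sigma$, let $K(a)=\{e:\mathrm{Up}(a)\cap\mathrm{Down}(e)=\emptyset\}$.

A *witness* for $o\in U$ is a tuple $(a_1,\dots,a_p)$ of reports, of total length at most $\Lambda$, such that $o\in Q(z)$ for every $z\in\prod_i\mathrm{Up}(a_i)$.

**Lemma 3.** Let $y$ be an instance with transcript $\tau$.

(a) Every $o\in Q(y)$ has a witness with $y_i\in\mathrm{Up}(a_i)$ for all $i$.

(b) Let $Q(y)\subseteq G$ and $e_i=(\tau_i,G)$. Then $y_i\in\mathrm{Down}(e_i)$ for all $i$. Every witness for a fact $o\notin G$ satisfies $e_i\in K(a_i)$ for some $i$.

*Proof.* (a) Choose a node $j$ that outputs $o$ on $y$. Put $a_i=(\tau_i,\bot)$ for all workers $i\ne j$, and $a_j=(\tau_j,o)$ if $j$ is a worker. The total length is at most $\Lambda$, and $y_i\in\mathrm{Up}(a_i)$. By Lemma 1, every $z\in\prod_i\mathrm{Up}(a_i)$ lies above an instance with transcript $\tau$ on which node $j$ outputs $o$. By monotonicity, $o\in Q(z)$.

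(b) The first claim is immediate. By Lemma 1, every $z\in\prod_i\mathrm{Down}(e_i)$ lies below an instance $z'$ with transcript $\tau$ on which each worker outputs a subset of $G$. The sink has the same output on $z'$ as on $y$. Hence $Q(z)\subseteq Q(z')\subseteq G$. If every intersection $\mathrm{Up}(a_i)\cap\mathrm{Down}(e_i)$ were nonempty, an instance $z$ in their product would satisfy $o\in Q(z)\subseteq G$, a contradiction. □

**Theorem 2.** Let $Q$ be monotonic, with a deterministic synchronous algorithm of cost $C$. Then $Q$ has a deterministic, collecting, coordination-free algorithm with the following properties.

(a) A run that ends with instance $x$ costs $O\bigl((|Q(x)|+1)(C+pb)^2\bigr)$.

(b) Let $x$ be the current instance and $W$ any set of workers. Whenever no message is in transit between the sink and $W$, the output contains $Q(x^W)$.

*Proof.* *The sink.* Let $Y_i$ be the set of local instances of which all reports received from worker $i$ are true, and let $Y=\prod_iY_i$. The sink outputs

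$$O=\bigcap_{y\in Y}Q(y).$$

A report that is true remains true under insertions, so $Y$ contains the current instance and all later ones. Also $Y$ only shrinks. Hence $O$ only grows, and $O\subseteq Q(x)$ at all times.

At the end of each of its steps, while some fact $o\notin O$ has a witness whose reports are all light, the sink issues that witness as a probe. We call this a probe *for* $o$.

*Proof of (a).* Consider any moment of a run, possibly inside the sink's loop. Let $x$ be the current instance and $m=|Q(x)|$. We divide the probes into at most $m+1$ classes and attach a pair $(y,G)$ to each.

- All probes for facts outside $Q(x)$ form one class. Its pair is $(x,Q(x))$.
- For each $o\in Q(x)$, the probes for $o$ form a class, if there are any. At the last of them we had $o\notin O$. So $Y$ then contained an instance $y$ with $o\notin Q(y)$. The pair is $(y,U\setminus\{o\})$.

Fix a class and its pair, and let $e_1,\dots,e_p$ be the hypotheses of Lemma 3(b). Up to the last probe of the class, $y$ belongs to $Y$. So every report $a$ received from worker $i$ until then satisfies $y_i\in\mathrm{Up}(a)\cap\mathrm{Down}(e_i)$, and the sink has never halved $e_i$. On the other hand, each probe of the class doubles some $e_i$, by Lemma 3(b).

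By Lemma 2(b) and (2), the number of probes in the class is at most

$$\sum_i(|e_i|+1)\le C+3p+p(b+1)\min(|G|,|U\setminus G|).$$

The minimum is at most $m$ for the first class and at most 1 for the others. Summing over the classes gives

$$T\le(m+1)(C+3p)+2mp(b+1)=O\bigl((m+1)(C+pb)\bigr).$$

Thus the sink's loop terminates, and Lemma 2(c) gives (a). In particular, every sequence of deliveries is finite.

*Proof of (b).* Let $o\in Q(x^W)$, and take the witness that Lemma 3(a) provides for $x^W$. For $i\in W$, the report $a_i$ is light by Lemma 2(a). For $i\notin W$, the set $\mathrm{Up}(a_i)$ contains the empty instance, and hence every local instance. Then $K(a_i)=\emptyset$, so $a_i$ is light. Since the sink's loop has ended, $o\in O$.

Taking for $W$ the set of all workers shows that $O=Q(x)$ at quiescence. The algorithm is therefore coordination-free. □

**Remark:** This algorithm uses neither sealing nor termination detection. Its probes do reach every worker, a pattern that Interlandi and Tanca count as coordination when delays are fixed. For arbitrary delays they return to the criterion of Ameloot et al. (2013), that some placement of the data makes communication unnecessary. If one worker may hold all facts, we meet that criterion by letting each worker $i$ also output $Q(x^{\{i\}})$.

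## 6 What Barriers Save

### 6.1 Optimality of the Bounds

Take two workers. Alice simulates worker 1 and the sink, and Bob simulates worker 2. They start from a quiescent configuration known to both. Bob has at most one insertion to make, and Alice has a sequence of insertions.

The *standard schedule* is as follows. Bob makes his insertion and passes the resulting messages to Alice. She then makes her insertions one at a time. After each, she delivers messages to her own two nodes, in a fixed order, until none is left. If there are messages for worker 2, she passes them to Bob, who delivers them and returns the responses. This repeats until quiescence.

On each of his turns, Bob adds a bit saying whether worker 2 currently outputs a designated fact. Alice then knows, at each quiescent point, whether the network outputs that fact. Every exchange after Bob's first turn carries a message of the algorithm. So if those messages cost $\gamma$, the players exchange $O(1+\gamma)$ bits.

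**Theorem 3.** There are queries on two workers, each with a deterministic, collecting, two-round algorithm of cost $O(d)$, with the following properties.

(a) For infinitely many $d$ and every $m\in[2^d]$, there is a Boolean query of alternation at most $2m$ for which every deterministic barrier-free algorithm costs $\Omega(md^2)$.

(b) For all large $d$ and every $m\in[2^d]$, there is a monotonic query with $m$ possible output facts for which every barrier-free algorithm, even a randomized one, costs $\Omega(md^2/\log d)$. It is expressible in Datalog with built-in order and successor.

Both lower bounds allow distributed outputs and retractions.

*Proof of (a).* Take a graph on $[n]$ from Fact 2, and let $d=\lceil\log n\rceil$. For each $s\in[m]$, worker 1 holds a set $J_s\subseteq[n]$ and worker 2 a set $I_s\subseteq[n]$, with one fact per element. Worker 1 may also hold facts $\mathrm{Clock}(s,v)$ with $s\in[m]$ and $v\in[n]$.

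An instance is *valid* if every $J_s$ is a clique and every $I_s$ is independent. Its *time* is its lexicographically largest Clock fact. The query is true if the instance is valid, has a time $(s,v)$, and satisfies $v\in J_s\cap I_s$. Synchronously, worker 1 sends the time and the outcome of its own tests to worker 2, which sends the answer to the sink. This costs $O(d)$.

To bound the alternation, suppose that the query is true on $x\le z$, with times $(s,v)$ and $(s,v')$. In $z$, both $v$ and $v'$ lie in the intersection of a clique and an independent set, so $v=v'$. Every instance between $x$ and $z$ is then valid, has time $(s,v)$, and satisfies $v\in J_s\cap I_s$. Along a chain, the query is therefore true on at most $m$ intervals, one for each $s$. The alternation is at most $2m$.

For the lower bound we build a run in $m$ stages. In stage $s$ we insert an independent set $I_s$, then a clique $J_s$, and then $\mathrm{Clock}(s,1),\dots,\mathrm{Clock}(s,n)$ one at a time, under the standard schedule. The query is true after one of these Clock insertions if and only if $J_s$ meets $I_s$.

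Once the earlier stages are fixed, stage $s$ thus yields a deterministic protocol for Clique versus Independent Set. By Fact 2, some choice of $J_s$ and $I_s$ makes the stage cost $\Omega(d^2)$. Fix this choice and continue with the next stage. The whole run costs $\Omega(md^2)$.

*Proof of (b).* Let $h=\lfloor d/\log d\rfloor$. Each project $s\in[m]$ has meetings $r\in[h]$, which are booked in order, each in a slot $c\in[d]$. The query returns the projects that are finished or have failed. Arguments are restricted to these ranges, except that the last argument of Scan may be 0.

$$
\begin{array}{ll}
\text{Schema:}&\text{worker 1: }\mathrm{Busy}_1,\ \mathrm{Book},\ \mathrm{Done};\qquad\text{worker 2: }\mathrm{Busy}_2\\[3pt]
\text{Program:}&\mathrm{Busy}(s,r,c)\leftarrow\mathrm{Busy}_i(s,r,c).\qquad(i=1,2)\\
&\mathrm{Scan}(1,1,0).\\
&\mathrm{Scan}(s+1,1,0)\leftarrow\mathrm{Done}(s).\\
&\mathrm{Scan}(s,r+1,0)\leftarrow\mathrm{Scan}(s,r,0),\ \mathrm{Book}(s,r,c).\\
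&\mathrm{Scan}(s,r,c+1)\leftarrow\mathrm{Scan}(s,r,c),\ \mathrm{Busy}(s,r,c+1).\\
&Q(s)\leftarrow\mathrm{Scan}(s,r,d).\\
&Q(s)\leftarrow\mathrm{Scan}(s,1,0),\ \mathrm{Book}(s,r,c),\ \mathrm{Busy}(s,r,c).\\
&Q(s)\leftarrow\mathrm{Scan}(s,1,0),\ \mathrm{Book}(s,r,c),\ \mathrm{Book}(s,r,c'),\ c<c'.\\
&Q(s)\leftarrow\mathrm{Done}(s'),\ s\le s'.
\end{array}
$$

*The synchronous algorithm.* Let $s^*$ be one more than the largest $s$ with $\mathrm{Done}(s)$, or 1 if there is none. All projects below $s^*$ are in the output, and none above it. If $s^*\le m$, then $s^*$ is in the output exactly when, in that project,

1. some meeting is booked twice; or
2. some booked slot is busy; or
3. all slots of the first unbooked meeting are busy.

Indeed, if all slots of an earlier meeting are busy, then condition 2 holds.

Worker 1 tests condition 1, and tests condition 2 against $\mathrm{Busy}_1$. It sends $s^*$ and the outcome to worker 2. If both tests are negative, it also sends the at most $h$ bookings, and the $d$-bit table of $\mathrm{Busy}_1$ for the first unbooked meeting, if there is one. Worker 2 completes the tests and sends $s^*$ and one bit to the sink. The cost is $O(\log m+h\log d+d)=O(d)$.

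*The lower bound.* Let $\mu$ be as in Fact 1. Intersecting pairs have positive probability under $\mu$, since otherwise no communication would be needed. Let $\mu^+$ be $\mu$ conditioned on intersection.

We build a random run with one stage for each pair $(s,r)$, in lexicographic order. Each stage draws $(\alpha,\beta)$ from $\mu^+$, independently of everything else, and has two halves.

- Insert $\mathrm{Busy}_2(s,r,c)$ for all $c\notin\beta$ and $\mathrm{Busy}_1(s,r,c)$ for all $c\notin\alpha$. Reach quiescence under the standard schedule.
- Insert $\mathrm{Book}(s,r,\min(\alpha\cap\beta))$, and also $\mathrm{Done}(s)$ if $r=h$. Reach quiescence in the same way.

At the start of stage $(s,r)$ we have $s^*=s$. Each earlier meeting of project $s$ is booked once, in a slot that is not busy. Hence, if the first half is executed with an *arbitrary* pair $(\alpha,\beta)$, the answer contains $s$ if and only if $\alpha\cap\beta=\emptyset$.

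Let $\gamma$ be the expected cost of this first half in the random run. Alice and Bob can decide disjointness as follows. With public coins they generate the coins of the algorithm and all earlier stages. They then simulate the first half on their own sets, and answer "disjoint" exactly when $s$ is output. They stop early, and answer "disjoint", if they exceed the $O(1+\gamma)$ bits that suffice to simulate messages of cost $10\gamma$.

On a disjoint pair the error is at most $1/10$. Under $\mu^+$ it is at most $1/10+1/10$, by Markov's inequality. Fact 1 now gives $\gamma=\Omega(d)$. The expected cost of the whole run is $\Omega(mhd)$, and some fixed sequence of insertions attains this bound. □

For $m=1$, the query in (b) is monotonic and Boolean, and has $N=\Theta(d^2/\log d)$ possible input facts. Its synchronous cost is $O(\sqrt{N\log N})$. Without barriers it needs $\Omega(N)$ bits, as many as a table of the whole database.

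### 6.2 Load

A query with a large output can lose almost all of its parallelism. The reason is that a barrier-free algorithm must produce results that later facts would have made trivial.

**Theorem 4.** For every integer $\kappa\ge2$ there is a union of two conjunctive queries with built-in predicates that has the following property. Let $p$ be large enough and $n\ge p^\kappa$. Under the partition described below there are $N=\Theta(pn)$ possible input facts, $O(N/p)$ at each worker. A deterministic two-round algorithm has load $O(N/p)$ on every instance. Every deterministic barrier-free algorithm has a run in which some node has load $\Omega(N/p^{1/\kappa})$. The constants depend only on $\kappa$.

*Proof.* Worker $i$ may hold the facts $R(i,y)$ with $y\in[n]$. Worker 1 may also hold facts $\mathrm{Sel}(\bar t)$ with $\bar t\in[p]^\kappa$. The built-in predicates are $D=[p]\times[n]$ and the lexicographic order on $[p]^\kappa$. The query is

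$$
\begin{aligned}
Q(\bar t,\bar y)&\leftarrow\mathrm{Sel}(\bar t),\ R(t_1,y_1),\dots,R(t_\kappa,y_\kappa).\\
Q(\bar t,\bar y)&\leftarrow\mathrm{Sel}(\bar s),\ \bar t<\bar s,\ D(t_1,y_1),\dots,D(t_\kappa,y_\kappa).
\end{aligned}
$$

Synchronously, worker 1 sends the largest selected tuple $\bar s$, if there is one, to the sink and to workers $s_1,\dots,s_\kappa$. Each of these workers sends the $n$-bit table of its $R$-facts to the sink. This determines the answer, and the total traffic is $O(n)$.

Now take a barrier-free algorithm whose load never exceeds $L$. For each $R\subseteq[p]\times[n]$, fix a run of the following form. Stage 0 begins with one insertion at each worker, giving it its part of $R$, and ends at quiescence. Then, for each $\bar t$ in increasing order, stage $\bar t$ inserts $\mathrm{Sel}(\bar t)$ and ends at quiescence.

The *record* of a node consists of its own part of $R$ and the list of messages it received, each with its sender and its stage. The record determines the node's output at the end of every stage. A stage is named by $O(\kappa\ell)$ bits, and each message costs at least $\ell$. So a node has at most $2^\lambda$ possible records, where $\lambda=n+O(\kappa(L+1))$.

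Let $G_j(R)$ be the intersection of all relations $R'$ that give node $j$ the same record as $R$ does. We claim that

$$|R|^\kappa\le\sum_{j=0}^p|G_j(R)|^\kappa.\tag{3}$$

Take any $(t_1,y_1),\dots,(t_\kappa,y_\kappa)\in R$. At the end of stage $\bar t$, some node $j$ outputs $Q(\bar t,\bar y)$. It does so for every $R'$ that gives it the same record. At that moment no larger tuple has been selected, so only the first rule can derive this fact. All $\kappa$ pairs therefore lie in every such $R'$, and hence in $G_j(R)$. This proves (3).

Choose $R$ uniformly at random, and put $g=\lambda+\ell+2$. A record whose set $G_j$ has at least $g$ elements occurs with probability at most $2^{-g}$. Thus the probability that $|G_j(R)|\ge g$ for some $j$ is at most $(p+1)2^{\lambda-g}\le1/4$. Also $|R|\ge pn/2$ with probability at least $1/2$.

So some $R$ has $|R|\ge pn/2$ and $|G_j(R)|<g$ for all $j$. For this $R$, inequality (3) gives

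$$g\ge\frac{pn}{2(p+1)^{1/\kappa}}\ge\frac{n\,p^{1-1/\kappa}}{4}.$$

For large $p$, the terms $n+\ell+2$ in $g$ are at most half of the right-hand side. Hence $L=\Omega(np^{1-1/\kappa})=\Omega(N/p^{1/\kappa})$. □

If built-in atoms are counted, both rules are connected in the sense of Interlandi and Tanca. Monotonicity and connectedness together thus do not guarantee that a query still scales when its input is unsealed.

### 6.3 Randomized Synchronous Algorithms

Theorems 1 and 2 need a deterministic algorithm to start from. The comparison of two append-only logs shows why.

**Proposition 2.** There is a monotonic Boolean query on two workers, with $4n$ possible input facts, that has a randomized synchronous algorithm of cost $O(\log n)$, while every randomized barrier-free algorithm for it costs $\Omega(n)$.

*Proof.* Worker $i$ may hold facts $L_i(t,z)$ with $t\in[n]$ and $z\in\{0,1\}$. The query is true in two cases:

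- some worker holds both values at one position; or
- for some $t$ and $z$, both workers hold a fact at every position up to $t$, and $L_1(t,z)$ and $L_2(t,1-z)$ are present.

This is monotonic. Synchronously, the workers test the first case locally and exchange the lengths of their gap-free prefixes. They then compare four random parities of their logs up to the smaller length.

For the lower bound, stage $t$ inserts the same uniformly random bit at position $t$ of both logs, under the standard schedule. Fix the coins and the earlier stages. Call this situation *silent* if no message passes between Alice's and Bob's nodes under either continuation $(0,0)$ or $(1,1)$.

In a silent situation no such message passes under $(0,1)$ either. The output is then the union of Alice's output under $(0,0)$ and Bob's under $(1,1)$. The query is false under $(0,0)$ and $(1,1)$ and true under $(0,1)$, so one of the three continuations is answered wrongly.

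Silent situations therefore have probability at most $3/10$. Each stage sends a message with probability at least $7/20$, and the expected cost is $\Omega(n)$. □

**Discussion:** For monotonic Boolean queries, barriers save a deterministic algorithm at most a quadratic amount of communication. Larger savings come from two sources. A barrier lets the algorithm skip intermediate answers, as in Theorems 3 and 4. It also lets a randomized algorithm summarize its data once by a fingerprint, as in Proposition 2.

## 7 Comparison with Other Work

CALM was conjectured by Hellerstein (2010) and proved for transducer networks by Ameloot et al. (2013). Hellerstein and Alvaro (2020) survey the area. Later work treats knowledge of the data distribution (Zinn et al. 2012; Ameloot et al. 2014), synchronous systems (Interlandi and Tanca 2018), termination (Power et al. 2025), and general ordered specifications (Hellerstein 2026a). These results characterize when coordination can be avoided. Among quantitative studies, Ketsman and Neven (2015) minimize the facts broadcast for conjunctive queries, and Hellerstein (2026b) counts layers of irrevocable commitments. We know of no earlier bound, for general queries, on barrier-free communication in terms of synchronous communication.

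Our model differs from transducer networks in two ways. Algorithms know the nodes and the universe of facts, and need not be generic. Inputs, on the other hand, arrive over time, as in Power et al. (2025) and Hellerstein (2026a). The lower bounds depend on this second feature. If inputs are sealed, a synchronizer (Awerbuch 1985) runs the synchronous algorithm by implementing its barriers with messages.

Barrier-free evaluation is also an exact, asynchronous form of distributed functional monitoring (Cormode et al. 2011). That area has sharp bounds for particular statistics (Huang et al. 2012; Woodruff and Zhang 2012). The idea that a site stays silent while its data remain in a safe region appears in Sharfman et al. (2007). Lower bounds that embed many one-shot instances in a single stream, as Theorem 3 does, appear in Huang et al. (2012). Felber and Ostrovsky (2015) bound tracking cost by the variability of the stream, and treat general functions for a single site. Theorem 1 treats general functions for any number of sites, using alternation, a worst-case measure that goes back to Markov (1958).

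The upper bounds combine two classical ideas. The first is that rectangles with different answers are disjoint in some coordinate. It underlies the simulations of nondeterministic protocols by Aho et al. (1983) and Yannakakis (1991). Dolev and Feder (1992) give a polynomial simulation for many parties. Protocols with few witnesses, a static relative of small alternation, are studied by Karchmer et al. (1994), Grolmusz and Tardos (2003), and Gavinsky (2023). All these results concern fixed inputs.

The second idea is the weight accounting of Littlestone (1988), which Auer and Warmuth (1998) extend to changing targets. What we add is the choice of hypotheses for growing inputs, the backward construction in Theorem 1, and ledgers that stay valid without waiting.

The counting of known facts in Theorem 4 follows the method of Beame et al. (2013) for parallel joins.

## 8 Conclusions

For deterministic algorithms with free local computation, the communication needed to keep the answer of a query at a sink without barriers is governed by two quantities: the synchronous cost $C$ and the alternation $k$. The bound $O((k+1)C^2)$ holds for every query and cannot be improved in general. For monotonic queries, an output-sensitive version holds without retractions and without waiting for slow workers. Monotonicity alone, however, does not preserve parallel speed-up.

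Two questions remain. We have not closed the factor $\log C$ between Theorem 2 and Theorem 3(b). We also do not know for which query languages the weights can be maintained in polynomial time, as a query optimizer would require.
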